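# The wiring behind the echo: limits of population averaging in linear neural networks with delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical physics rests on the observation that averages over many elements forget most microscopic detail. In this spirit, Helias, Tetzlaff and Diesmann expressed the population averaged covariances of a random neural network by a few macroscopic parameters. Here we determine how far such a reduced description can be improved within their linear theory. We study dense networks with fixed in-degree, one common positive delay, more excitatory than inhibitory neurons, and an integer ratio of inhibitory to excitatory weight. For almost every such network, the power spectrum of the summed activity, or of one given neuron, determines every synapse up to relabeling. Uniqueness holds among all networks of at most the same size that obey Dale's law and share the rate, response kernel and weight quantum. As a consequence, predicting the spectrum to accuracy $N^{-CN}$, with $N$ the number of excitatory neurons, takes asymptotically as many bits as the wiring diagram. We also find the worst-case cost of a fixed accuracy $\varepsilon$, for networks with a stable population mode and connectivity close to its mean in operator norm. With $\Lambda=\ln(1/\varepsilon)$, order $\Lambda^3/\ln^2\Lambda$ bits are necessary and sufficient. Without delay, $O(\Lambda^2)$ bits suffice.

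## 1. Introduction

Many signals recorded from the brain are sums over large numbers of neurons. Their fluctuations are governed by covariances averaged over pairs of cells. In the asynchronous state these covariances are commonly described by linear response theory, which has the same second-order structure as the point processes of Hawkes [2–4].

Helias, Tetzlaff and Diesmann [1] solved this theory for random networks of excitatory and inhibitory neurons with delayed interaction. Their solution separates the echo of a spike from the effect of correlated input, and depends on the wiring only through population sizes, in-degrees and two weights. The reduction relies on one approximation, in which the covariances of individual pairs are replaced by their population means. One might expect that a few more network statistics would remove this approximation. A scalar spectrum is, after all, a very restricted view of a network in which all neurons and all delays are alike.

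Earlier work supports this expectation at moderate accuracy. Averaged covariances can be expanded in network motifs [3, 4], and a few motif frequencies often approximate them well [5]. Conversely, the matrix of averaged covariances determines the effective connectivity between populations, apart from degenerate cases [6]. Methods that recover individual connections typically use the cross spectra of all the nodes concerned [7, 8]. In graph theory, Xiang [9] recently showed that almost every undirected graph is determined by its generalized spectrum, a problem going back to Wang and Xu [10]. That theorem concerns symmetric matrices and does not cover directed synapses.

Here we show that in the linear theory no reduced description is exact. For dense random networks with fixed in-degree, a positive delay, an excitatory majority and an integer weight ratio, a single spectrum almost always determines the whole wiring diagram. The comparison is with all networks of no larger size that obey Dale's law and have the same neurons and weight quantum. The proof needs no heterogeneity of delays or neurons. To our knowledge it is the first such result for networks of this kind. We then determine, up to constant factors, how many bits describe the averaged spectrum to a given accuracy, in the worst case over stable networks close to the mean connectivity.

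## 2. Results

The network consists of a set $\mathcal E$ of $N$ excitatory neurons and a set $\mathcal I$ of $\gamma N$ inhibitory ones, $n=(1+\gamma)N$ in total. Let $\mathcal A_N$ be the set of $n\times n$ matrices $A$ of zeros and ones in which every row has $K=pN$ ones in $\mathcal E$ and $\gamma K$ ones in $\mathcal I$. Self-connections are allowed. A *random network* is a uniformly drawn element of $\mathcal A_N$. Multiplying the inhibitory columns of $A$ by $-g$ gives an integer matrix $M$, and the effective connectivity is $W=wM$.

All neurons fire at rate $r$ and have the transfer function of [1],

$$H(\omega)=\frac{e^{-i\omega d}}{1+i\omega\tau_e}.$$

We fix rational $p,\gamma\in(0,1)$, an integer $g\ge1$, and positive $r,d,\tau_e$ and $\kappa=Kw$. Constant $\kappa$ is the scaling proposed in [1]. The letters $c,C$ denote positive constants depending only on these parameters, and $N$ is large.

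With the autocovariance $r\delta(t)$ adopted in [1], the solution of their microscopic equation (3), including the $\delta$-peak, is $rPP^*$ with $P=(I-HW)^{-1}$. The summed activity of a group of neurons with indicator vector $b$ therefore has the spectrum

$$S_{M,b}(\omega)=r\,\big\|(I-H(\omega)W^T)^{-1}b\big\|^2 . \tag{1}$$

This sum includes the diagonal terms. All our statements concern the function (1), which is a power spectrum whenever the network is stable.

We first locate the result of [1] inside (1). The mean connectivity is $\bar W=\mathbf 1\bar w^T$, where $\bar w=(\kappa/N)(\mathbf 1_{\mathcal E}-g\mathbf 1_{\mathcal I})$. The population feedback is $L=\bar w^T\mathbf 1=\kappa(1-\gamma g)$. We call the population mode *stable* if $1-LH(\omega)\ne0$ for $\operatorname{Im}\omega\le0$, and write $U=H/(1-LH)$.

Because in-degrees are fixed, $\Delta=W-\bar W$ annihilates $\mathbf 1_{\mathcal E}$ and $\mathbf 1_{\mathcal I}$. Hence $I-HW=(I-H\Delta)(I-H\bar W)$. Let $b$ be constant on each population and put $y=b+U(b^T\mathbf 1)\bar w$. The range of $\Delta^T$ is orthogonal to $y$, so

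$$S_{M,b}=r\|(I-H\Delta^T)^{-1}y\|^2=r\|y\|^2+r\|H\Delta^T(I-H\Delta^T)^{-1}y\|^2. \tag{2}$$

Expanding $r\|y\|^2$ gives the Poisson term, the echo and the common input term, as in equation (6) of [1]. Their formula is thus a lower bound on the spectrum for every network with these in-degrees. For a random network, $\|\Delta\|^2=O(\ln N/N)$ with probability tending to one (Appendix D), and this also bounds the relative size of the remainder.

The remainder vanishes if every neuron has exactly $K$ excitatory and $\gamma K$ inhibitory targets; compare [11]. All such networks share the same population spectra. We will see that a typical network behaves in the opposite way, with the small remainder encoding every synapse.

The first ingredient is the delay. Define

$$x_k=(M^T)^kb,\qquad \mu_{kl}=x_k^Tx_l,$$

$$G(z,\zeta)=b^T(I-zM)^{-1}(I-\zeta M^T)^{-1}b=\sum_{k,l\ge0}\mu_{kl}z^k\zeta^l,$$

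where the series converges near the origin. Then $S_{M,b}=rG(wH,w\bar H)$. The number $\mu_{kl}$ is a weighted count of pairs of paths, of lengths $k$ and $l$, from a common source into the observed group. For $d>0$ the curve $H(\omega)$ is a spiral that meets every ray from the origin infinitely often. This allows the two path lengths to be separated (Appendix A).

**Lemma 1.** *For every $\omega_0$ there is a constant $C$ such that every polynomial $f=\sum_{k,l=0}^m f_{kl}z^k\zeta^l$ with $m\ge2$ satisfies*

$$\sup_{\omega\ge\omega_0}\big|f(H(\omega),\bar H(\omega))\big|\ge m^{-Cm}\max_{k,l}|f_{kl}| .$$

The spectrum therefore determines the Gram matrix of the vectors $x_k$. To pass from the Gram matrix to the synapses we need two properties of the ensemble, proved in Appendices B and C.

**Proposition 2.** *For each nonzero $b\in\{0,1\}^n$, the vectors $x_0,x_1,\dots$ of a random network span $\mathbb R^n$ with probability $1-O(N^{-1/5})$, uniformly in $b$.*

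**Proposition 3.** *With probability at least $1-e^{-cN}$, the following holds for all fields $F$ simultaneously. The only subspaces of $F^n$ invariant under both $M$ and $M^T$ are $0$ and $F^n$.*

The first property fixes the network up to a rotation, and the second forces that rotation to be a signed permutation. Together they give our central result. A matrix obeys *Dale's law* if no column contains entries of both signs.

**Theorem 1.** *There is a constant $C_0$ such that, for each nonzero $b\in\{0,1\}^n$, a random network has the following property with probability $1-O(N^{-1/5})$.*

*Let $M'$ be any integer matrix of size $n'\le n$ that obeys Dale's law and has entries of modulus at most $N$, and let $b'\in\{0,1\}^{n'}$. Suppose that, with the same $r$, $w$ and $H$,*

$$|S_{M,b}(\omega)-S_{M',b'}(\omega)|\le rN^{-C_0N} \tag{3}$$

*at all frequencies where both spectra are defined. Then $n'=n$, and a relabeling of the neurons carries $(M,b)$ to $(M',b')$. If the spectra are equal, the bound on the entries of $M'$ is not needed.*

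*Proof.* Let $\chi(z)=\det(I-zM)\det(I-zM')$. By Cramer's rule,

$$\Phi(z,\zeta)=\big(G(z,\zeta)-G'(z,\zeta)\big)\chi(z)\chi(\zeta)$$

is an integer polynomial of degree at most $2n$ in each variable. Since $|\chi(wH)|\le N^{CN}$, condition (3) gives $|\Phi(wH,w\bar H)|\le N^{(C-C_0)N}$. This holds at all but finitely many frequencies, and hence at all by continuity. Lemma 1, applied to $\Phi(wz,w\zeta)$, bounds the coefficients of $\Phi$ by $w^{-4n}N^{(C-C_0)N}$. For large $C_0$ this is less than one, so $\Phi=0$. If the spectra are equal, Lemma 1 gives $\Phi=0$ directly. In both cases $\mu_{kl}=\mu'_{kl}$ for all $k,l$.

By Proposition 2 this Gram matrix has rank $n$. Hence $n'=n$, and there is an orthogonal matrix $Q$ with $Qx_k=x'_k$ for all $k$. It satisfies $Qb=b'$ and $QM^T=M'^TQ$. Transposing and using orthogonality gives $QM=M'Q$ as well.

Consider the lattice

$$\mathcal L=\{x\in\mathbb Z^n:Qx\in\mathbb Z^n\}.$$

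It contains all $x_k$, so it has finite index in $\mathbb Z^n$. It is invariant under $M$ and $M^T$. Suppose that a prime $\ell$ divides its index. Then the image of $\mathcal L$ in $\mathbb F_\ell^n$ is a proper invariant subspace, and it is nonzero because it contains $b$. This contradicts Proposition 3. Thus $Q$ is an integer orthogonal matrix, that is, a signed permutation.

After relabeling, $M'_{ij}=\sigma_i\sigma_jM_{ij}$ and $b'_i=\sigma_ib_i$ with $\sigma_i=\pm1$. Except with probability at most $n^2(1-p)^K$, any two neurons share an excitatory source. Dale's law for that source forces their signs to agree. All signs are therefore equal, and $b'\ge0$ makes them $+1$. ∎

The theorem limits every refinement of the averaged theory. Suppose a theory summarizes a network by $\mathcal B$ bits, and from these bits predicts $S_{M,b}$ to within $\tfrac12rN^{-C_0N}$ for at least half of $\mathcal A_N$. At least a third of $\mathcal A_N$ is then both correctly predicted and identifiable in the sense of Theorem 1. Such networks can share a summary only if they differ by a relabeling. Hence $2^{\mathcal B}n!\ge|\mathcal A_N|/3$, or

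$$\mathcal B\ \ge\ h_2(p)\,n^2-O(n\ln n), \tag{4}$$

where $h_2$ is the binary entropy. To leading order, this is the length of an optimal encoding of the entire wiring diagram.

A very small tolerance in (3) is unavoidable. For $b=\mathbf 1$ and a stable population mode, $o(N^2)$ bits predict the spectrum of almost every network to within $\tfrac12re^{-N^{2/3}}$ (Appendix D). Theorem 1 is therefore false with tolerance $re^{-N^{2/3}}$.

We finally ask for the cost of a fixed accuracy when the wiring need not be random. Let $\mathcal F$ be the set of normalized population spectra $S_{M,\mathbf 1}/(rn)$ of all networks in $\bigcup_N\mathcal A_N$ with $\|\Delta\|\le1/2$. These networks are all stable if the population mode is, and the theory of [1] assigns the same normalized spectrum to all of them. Let $\mathcal B(\varepsilon)$ be the binary logarithm of the least number of balls of radius $\varepsilon$, in the supremum norm, that cover $\mathcal F$.

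**Theorem 2.** *Let the population mode be stable and put $\Lambda=\ln(1/\varepsilon)$. For $d>0$ and all sufficiently small $\varepsilon$,*

$$c\,\frac{\Lambda^3}{\ln^2\Lambda}\ \le\ \mathcal B(\varepsilon)\ \le\ C\,\frac{\Lambda^3}{\ln^2\Lambda}.$$

*If instead $d=0$, then $\mathcal B(\varepsilon)\le C\Lambda^2$.*

The proof is in Appendix D. The lower bound comes from weak feed-forward chains of activity patterns within the excitatory population. A chain of length $m$ leaves all in-degrees unchanged but gives the spectrum $m(m+1)/2$ free parameters.

## 3. Discussion

Within linear theory, the formula of [1] is accurate to relative order $\ln N/N$ for a random network. Motif expansions [3–5] improve on it, and they reach accuracy $e^{-N^{2/3}}$ with a vanishing fraction of the information in the wiring. By (4), at accuracy $N^{-C_0N}$ essentially no compression remains. The position of the transition between these two scales is open.

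Theorem 1 carries the correspondence between covariances and connectivity in [6] from populations to single synapses, using one scalar function. It resembles the spectral determination of graphs [9, 10], from which we borrow the reduction to a rational orthogonal matrix and the analysis prime by prime. The step that excludes all primes at once uses the direction of synapses. We keep $M+M^T$ fixed and show that the antisymmetric part is too random to preserve any of its invariant subspaces. Undirected graphs have no such antisymmetric part.

The delay enters through Lemma 1. For $d=0$ the spiral collapses to the circle $H+\bar H=2|H|^2$, and different motifs become indistinguishable. For example, the second neuron of the network $W=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}$ then has spectrum $r(|H|^2+|1-H|^2)=r$, the same as an isolated neuron. We do not know whether Theorem 1 survives at $d=0$.

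Quantized weights enter in the last part of the proof. For arbitrary real weights, conjugation by a rotation that fixes $b$ preserves (1). Our argument shows that this is the only ambiguity among networks of the same size, provided the vectors $x_k$ span the space. One exact spectrum then still determines the singular values of $W$ and the eigenvalues of the full cross-spectral matrix.

These results describe the information contained in the linear theory. We make no claim that (1) describes integrate-and-fire neurons to the accuracy in (3). That accuracy is far beyond any recording, and the proof gives no efficient reconstruction method.

## Appendix A. Interpolation on the spiral

We prove Lemma 1. Let $f_*=\max|f_{kl}|$ be attained at total degree $a$. For an angle $\varphi$, the polynomial $q(t)=f(te^{i\varphi},te^{-i\varphi})$ has degree at most $2m$. Its coefficient of $t^a$ is $\sum_{k+l=a}f_{kl}e^{i(k-l)\varphi}$. By Parseval's identity we can choose $\varphi$ so that this coefficient has modulus at least $f_*$.

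The phase $\omega d+\arctan\omega\tau_e$ increases without bound. Let $\omega_1<\dots<\omega_{2m+1}$ be the first frequencies beyond $\max(\omega_0,1/d)$ at which it equals $-\varphi$ modulo $2\pi$. Consecutive ones differ by between $3\pi/(2d)$ and $2\pi/d$. At these frequencies $H(\omega_j)=t_je^{i\varphi}$, and the numbers $t_j=(1+\omega_j^2\tau_e^2)^{-1/2}\in(0,1)$ are at least $c/m^2$ apart. Lagrange interpolation gives

$$f_*\le(2m+1)(2m^2/c)^{2m}\max_j|q(t_j)|,$$

which proves the lemma. ∎

## Appendix B. All modes are visible in the observed group

Put $\delta=\tfrac12\min(p,1-p)$. The rows of $A$ are independent, and we use two elementary facts about them.

**(R1)** If at most $\delta\gamma N$ entries of a row have been revealed, a further entry takes each of the values $0$ and $1$ with conditional probability at least $\delta$.

**(R2)** Let $X\subset\{0,1\}^n$ be a set on which $k$ specified coordinates are functions of the others. A row lies in $X$ with probability at most $(n+1)^2(1-\delta)^k$.

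The first follows by counting the remaining ones and zeros. The second holds because a row is a vector of independent Bernoulli($p$) variables conditioned on an event of probability at least $(n+1)^{-2}$.

Proposition 2 is a controllability statement. Versions for independent, identically distributed entries appear in [12], but they do not cover fixed in-degrees or two weights. Our split by algebraic degree is related to [13], and the count modulo a prime follows the method of Wood [14].

Suppose the $x_k$ do not span. Their orthogonal complement in $\mathbb Q^n$ contains a minimal nonzero $M$-invariant subspace $V\perp b$. Let $k=\dim V$. The characteristic polynomial of $M|_V$ is irreducible, so each of its roots $\lambda_0$ has degree $k$ over $\mathbb Q$.

*The case $k>\ln^2N$.* Let $Y(\lambda)$ be the $(n+1)\times n$ matrix with row $Y_0=b^T$ followed by the rows of $M-\lambda I$. Its signed maximal minors $f_i$, with row $i$ omitted, satisfy $\sum_if_iY_i=0$, and $f_0\not\equiv0$. All $f_i$ vanish at $\lambda_0$, because $Y(\lambda_0)$ has a nonzero kernel.

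Divide the relation by the greatest common divisor of the $f_i$ and evaluate at $\lambda_0$. The result is a nontrivial relation. Since $b\ne0$, it involves some row $i\ge1$. For this $i$ we have $f_i\not\equiv0$, and $Y_i(\lambda_0)$ lies in the span of the other rows.

Now fix $i$ and condition on all other rows of $M$. They determine $f_i$ and hence at most $n$ candidates for $\lambda_0$. For each candidate, fix a nonzero $v\in\mathbb Q(\lambda_0)^n$ annihilated by the other rows of $Y(\lambda_0)$. In the event considered, $Mv=\lambda_0v$. The rational span of the entries of $v$ is then closed under multiplication by $\lambda_0$, so $k$ of these entries are rationally independent. The equation $(Mv)_i=\lambda_0v_i$ determines the corresponding $k$ entries of row $i$ from the remaining ones. By (R2), the total probability is at most

$$n^2(n+1)^2(1-\delta)^{\ln^2N}.$$

*The case $k\le\ln^2N$.* Let $b_e$ and $b_i$ be the numbers of observed excitatory and inhibitory neurons. Choose a prime $\ell\in[N^{1/5},2N^{1/5}]$ that does not divide

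$$g\,(b_e+b_i)(Kb_i+g\gamma Kb_e).$$

This is possible because the integer is positive and $O(N^3)$, so it has boundedly many prime factors in that range.

Reducing $V\cap\mathbb Z^n$ gives a $k$-dimensional invariant subspace of $\mathbb F_\ell^n$ orthogonal to $b$, again denoted by $V$. It contains no nonzero vector that is constant on each population. Indeed, for such a vector the equations $b^Tv=b^TMv=0$ form a $2\times2$ system that is nonsingular by the choice of $\ell$. We bound the expected number of subspaces $V$ with these properties.

The *spread* of a subspace is the least number of coordinates whose deletion makes all its vectors constant on each population. Spread is subadditive under sums of subspaces. For a fixed $V$, choose $V_0\subset V$ of maximal dimension $j\ge0$ subject to having spread at most $j\sqrt N$. Every $v\in V\setminus V_0$ then has spread greater than $\sqrt N$. A maximal matching provides $\lceil\sqrt N/2\rceil$ disjoint pairs of neurons, each within one population, on which $v$ takes two different values.

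Let $x$ be a row of $M$. By (R1), each pair in turn carries exactly one synapse with conditional probability at least $2\delta^2$. Given the number of synapses in each pair and all entries outside the pairs, the positions of these single synapses are independent and uniform. Each contributes a factor of modulus at most $\cos(\pi/\ell)$ to the characteristic function. Hence

$$\big|\mathbb E\,e^{2\pi i\,x\cdot v/\ell}\big|\le\big[1-2\delta^2(1-\cos(\pi/\ell))\big]^{\sqrt N/2}\le e^{-cN^{1/10}}.$$

If $j\ge1$, some vector of $V_0$ has at least one such pair. Then $x|_{V_0}$ takes any given value with probability at most $1-\delta^2$. Fourier inversion on $V$ now shows that every linear form $\phi$ on $V$ satisfies

$$\Pr(x|_V=\phi)\le\ell^{j-k}\Pr(x|_{V_0}=\phi|_{V_0})+e^{-cN^{1/10}}\le\ell^{j-k}(\rho_j+N^{-2}),$$

where $\rho_0=1$ and $\rho_j=1-\delta^2$ for $j\ge1$.

There are $\ell^{k^2}$ linear maps $V\to V$, and prescribing $M|_V$ prescribes $x|_V$ for every row. So $V$ is invariant with probability at most

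$$\ell^{k^2+(j-k)n}(\rho_j+N^{-2})^n.$$

There are at most $4\ell^{k(n-1-k)}$ subspaces of dimension $k$ orthogonal to $b$. Those with $j=0$ therefore contribute $O(\ell^{-k})$.

For $j\ge1$, there are at most $(n+1)^{j\sqrt N}\ell^{j(j\sqrt N+2)}=e^{o(N)}$ choices of $V_0$. Each has at most $\ell^{(k-j)n}$ extensions to $V$, so these subspaces contribute at most $e^{-cN}$. Summing over $j$ and $k$ gives $O(1/\ell)$, which proves Proposition 2. ∎

## Appendix C. Absence of common invariant subspaces

We use two counting tools. The first is the zero-pattern bound of Rónyai, Babai and Ganapathy [15], extended to all fields at once by Nelson [16]. We include a short proof of the form needed here.

**Lemma C1.** *Let $f_1,\dots,f_q$ be integer polynomials in $t\ge1$ variables. Suppose that $q$, the degrees, and the logarithms of the sums of absolute coefficients are at most $n^C$. As $F$ ranges over all fields and $z$ over $F^t$, the set $\{a:f_a(z)\ne0\}$ takes at most $n^{O(t)}$ values.*

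*Proof.* List these sets as $P_1,P_2,\dots$ in order of nonincreasing size, and put $g_j=\prod_{a\in P_j}f_a$. At a point realizing $P_j$, the polynomial $g_j$ is nonzero and all earlier ones vanish. The integer spans of $g_1,\dots,g_j$ thus form a strictly increasing chain of lattices.

These lattices lie in a coefficient space of dimension $D=n^{O(t)}$. Their generators have norm at most $\exp(n^{2C})$, so their covolumes lie between $1$ and $\exp(Dn^{2C})$. Each step either raises the rank or at least halves the covolume. There are therefore $O(D^2n^{2C})$ steps. ∎

In particular, at most $n^{O(t)}$ vectors of zeros and ones can be written as $(f_a(z)/f_0(z))_a$ with $f_0(z)\ne0$.

The second tool exploits rewirings that preserve in-degrees. A *switch* is a matrix supported in $\mathcal E\times\mathcal E$, with zero row sums and with between one and eight nonzero entries, all $\pm1$. It is *active* for $A$ if adding or subtracting it gives another matrix of zeros and ones.

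Fix switches $X_1,\dots,X_h$ with disjoint supports that together use at most $\delta\gamma N$ entries of each row. Subtracting each switch whenever possible gives a matrix $A^\circ$ with

$$A=A^\circ+\sum_a\xi_aX_a,\qquad\xi_a\in\{0,1\}.$$

**Lemma C2.** *If an event allows at most $Z$ vectors $\xi$ for each $A^\circ$, its probability is at most $Ze^{-ch}$.*

*Proof.* The number $\nu$ of active switches is determined by $A^\circ$. Given $A^\circ$, the $2^\nu$ possible matrices $A$ are equally likely. By (R1), each switch in turn is active with conditional probability at least $\delta^8$. Hence $\mathbb E\,2^{-\nu}\le(1-\delta^8/2)^h$. ∎

We now prove Proposition 3 in three steps, writing $T=M+M^T$. Each step fails with probability at most $e^{-cN}$, and each assumes the conclusions of the preceding ones.

**Step 1.** *Over any field, if $v$ and $Tv$ are both constant on $\mathcal E$, then $v=0$.*

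It suffices to show that $\mathbf 1$, $T_{\mathcal{EE}}\mathbf 1$ and the $\gamma N$ columns of $T_{\mathcal{EI}}$ are independent over every field. Condition on all excitatory rows of $A$, except for the excitatory part of the first row. Each listed vector after $\mathbf 1$ is then a fixed vector plus the excitatory part $a$ of a new independent row.

Suppose the first $s\le\gamma N+1$ vectors are independent over every field. If the next one creates a dependence over some field, it does so modulo some prime $\ell$. Choose a nonzero $s\times s$ minor $D_0$ of the first vectors, on a coordinate set $R$. Bordering it by the new vector and a coordinate $j\notin R$ gives $D_0a_j+\beta_j$, where $\beta_j$ depends on $a$ only through $a_R$. By Hadamard's inequality, all these integers have modulus at most $e^{O(N\ln N)}$.

There are $O(N\ln N)$ primes dividing $D_0$. For each of them, dependence determines $N-s$ coordinates of $a$ from the other $s$.

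If $\ell\nmid D_0$, dependence means that $\ell$ divides every $D_0a_j+\beta_j$, so $a_R$ and $\ell$ determine $a$. Either all these integers vanish, which leaves one choice of $a$, or $\ell$ divides a nonzero number among the $\beta_j$ and $\beta_j+D_0$. For given $a_R$ this leaves $O(N^2\ln N)$ choices.

By (R2) and a sum over $s$, the failure probability is at most $N^C(1-\delta)^{(1-\gamma)N-1}$. This proves Step 1.

Two consequences will be used. First, restriction to $\mathcal E$ is injective on every eigenspace of $T$. Second, let $V$ be $T$-invariant of dimension $k$, and let $\pi$ be restriction to $\mathcal E$ modulo constants. Then $\pi T$ maps $V\cap\ker\pi$ injectively into $\pi V$, so

$$\dim\pi V\ge k/2. \tag{C.1}$$

**Step 2.** *Over any field, every eigenspace of $T$ has dimension less than $\sqrt N$.*

Suppose $\ker(T-\lambda I)$ has dimension $k\ge\sqrt N$. Choose a set $R\subset\mathcal E$ of size $k$ to which it restricts bijectively, and let $B$ be the complement of $R$ among all neurons. The columns of $T-\lambda I$ indexed by $B$ form a basis of its column space. By symmetry the same holds for the rows. Hence $T_{BB}-\lambda I$ is invertible and

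$$T_{RR}=\lambda I+T_{RB}(T_{BB}-\lambda I)^{-1}T_{BR}. \tag{C.2}$$

Within $R$, choose by a fixed rule two families of $\lfloor\delta\gamma k/4\rfloor$ pairs, $(i_\alpha,i'_\alpha)$ and $(j_\beta,j'_\beta)$, with all neurons distinct. Put

$$u_\alpha=e_{i_\alpha}-e_{i'_\alpha},\qquad\tilde u_\beta=e_{j_\beta}-e_{j'_\beta}, \tag{C.3}$$

and use the switches $u_\alpha\tilde u_\beta^T$. They change only the block $T_{RR}$ of $T$, and $\xi_{\alpha\beta}=T_{i_\alpha j_\beta}-T^\circ_{i_\alpha j_\beta}$.

Given $A^\circ$, equation (C.2) expresses $\xi$ as a rational function of the single variable $\lambda$. Lemma C1 allows $n^{O(1)}$ values of $\xi$. By Lemma C2 and a union bound over $R$, the probability is at most $n^{k+O(1)}e^{-ck^2}$. Summing over $k\ge\sqrt N$ proves Step 2.

**Step 3.** *There is no nontrivial common invariant subspace.*

Suppose $V$ is one. We may take the field to be algebraically closed. The subspace $V^\perp$, defined by the standard bilinear form, is also invariant under $M$ and $M^T$. We may therefore assume $1\le k=\dim V\le n/2$. Put

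$$\eta=\tfrac1{16}\min(\delta\gamma,1-\gamma),\qquad s=\lceil\eta k\rceil,\qquad t=\lfloor\eta N\rfloor.$$

Take a maximal family of disjoint pairs in $\mathcal E$ whose coordinate differences are independent linear forms on $V$, and let $s'$ be its size. Differences between unpaired neurons lie in the span of these forms. At most one further form per pair is needed to span all differences within $\mathcal E$. By (C.1), $2s'\ge k/2$, so $s'\ge s$. Keep $s$ of the pairs, $(i_\alpha,i'_\alpha)$, and let $B$ be the set of their members.

Next choose $R\subset\mathcal E\setminus B$ whose coordinate forms on $V$ are a basis for the span of all coordinate forms from $\mathcal E\setminus B$. Then $|R|\le k$, and at least $N-2s-k\ge2t$ excitatory neurons lie outside $B\cup R$. Group the first $2t$ of them into pairs $(j_\beta,j'_\beta)$. All these data are specified by $n^{O(k)}$ choices, which we now fix.

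In the notation (C.3), use the $st$ switches

$$X_{\alpha\beta}=u_\alpha\tilde u_\beta^T-\tilde u_\beta u_\alpha^T.$$

They have disjoint supports and use at most $2\max(s,t)\le\delta\gamma N$ entries per row. They are antisymmetric, so $T$ is determined by $A^\circ$.

We claim that $V$ determines $\xi$. By construction there are vectors $v_\alpha\in V$ with $u_{\alpha'}^Tv_\alpha=1$ for $\alpha'=\alpha$ and $0$ otherwise. There are also vectors $y_\beta\in V^\perp$ equal to $e_{j_\beta}$ plus a vector supported on $R$. Thus $y_\beta$ is orthogonal to all $u_\alpha$ and to all $\tilde u_{\beta'}$ with $\beta'\ne\beta$, while $y_\beta^T\tilde u_\beta=1$. Invariance of $V$ gives

$$0=y_\beta^TMv_\alpha=y_\beta^TM^\circ v_\alpha-\xi_{\alpha\beta}. \tag{C.4}$$

It remains to describe $V$ by few parameters. Take a Jordan basis $\phi_1,\dots,\phi_k$ of $T|_V$, so that

$$(T-\lambda_mI)\phi_m=\theta_m\phi_{m-1},\qquad\theta_m\in\{0,1\},\quad\phi_0=0.$$

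For each $m$, specify $\theta_m$ and a nonsingular submatrix of $T-\lambda_mI$ of maximal size. By Step 2 it omits fewer than $\sqrt N$ rows and columns, so there are $n^{O(\sqrt N)}$ choices. Cramer's rule then expresses $\phi_m$ through $\lambda_m$, $\phi_{m-1}$ and fewer than $\sqrt N$ coordinates of $\phi_m$. Specifying two more nonsingular minors, in at most $4^k$ ways, expresses the $v_\alpha$ and $y_\beta$ through the basis.

After $n^{O(k\sqrt N)}$ discrete choices, (C.4) thus expresses $\xi$ by rational functions of $O(k\sqrt N)$ variables. They have a common nonvanishing denominator and integer coefficients determined by $A^\circ$. Each of the $k$ recursive steps adds $O(n)$ to the degrees and $O(n\ln n)$ to the logarithms of the coefficient sums. The final determinants multiply these bounds by $O(n)$. Hence Lemma C1 applies, and Lemma C2 bounds the probability by

$$n^{O(k\sqrt N)}e^{-cst}\le e^{-c'kN}.$$

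Summing over $k$ proves Proposition 3. ∎

## Appendix D. Description length at finite accuracy

*A norm bound.* Suppose the neurons are divided into $q$ groups, and each row independently chooses prescribed numbers of sources uniformly within each group. For independent entries with the same means, Hoeffding's inequality and a $1/4$-net of the sphere give

$$\Pr(\|A-\mathbb EA\|>t)\le2\cdot81^ne^{-t^2/2}.$$

Conditioning on the prescribed numbers costs a factor of at most $(n+1)^{qn}$. For fixed $q$, it follows that with probability tending to one

$$\|W-\mathbb EW\|=O\big(\sqrt{\ln N/N}\big). \tag{D.1}$$

*Upper bounds.* Let the population mode be stable and $b=\mathbf 1$. Then $y=\mathbf 1+Un\bar w$, and (2) gives

$$\frac{S_{M,\mathbf 1}}{rn}=\sum_{\alpha,\beta=0}^1U^\alpha\bar U^\beta\sum_{k,l\ge0}\nu^{\alpha\beta}_{kl}H^k\bar H^l,\qquad|\nu^{\alpha\beta}_{kl}|\le C\|\Delta\|^{k+l}, \tag{D.2}$$

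with real coefficients that do not depend on $\omega$.

For a random network, (D.1) gives $\|\Delta\|\le N^{-1/3}$ with probability tending to one. Keep the terms with $k,l\le\lceil4N^{2/3}/\ln N\rceil$ and round their coefficients to within $e^{-2N^{2/3}}$. This takes $O(N^2/\ln^2N)$ bits and gives the accuracy claimed in Section 2.

Now let $\|\Delta\|\le1/2$. For $|\omega|\tau_e\ge\sqrt\Lambda$ we have $|H|\le\Lambda^{-1/2}$. In this range it suffices to keep the terms with $k,l\le C\Lambda/\ln\Lambda$, each to $O(\Lambda)$ bits, for a total of $O(\Lambda^3/\ln^2\Lambda)$.

For the remaining frequencies, replace $\bar H$ and $\bar U$ by $H(-\omega)$ and $U(-\omega)$. Then (D.2) is analytic and uniformly bounded in a fixed strip around the real axis. As in the classical entropy bounds for analytic functions [17], we use $O(\sqrt\Lambda)$ Taylor polynomials, each with $O(\Lambda)$ coefficients of $O(\Lambda)$ bits. This adds only $O(\Lambda^{5/2})$ bits and proves the upper bound for $d>0$.

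For $d=0$, write $H=(1+e^{i\vartheta})/2$. Then (D.2) is periodic in $\vartheta$, analytic and uniformly bounded in a fixed strip. Its first $O(\Lambda)$ Fourier coefficients, each to $O(\Lambda)$ bits, suffice.

*Lower bound.* Divide $\mathcal E$ into $m+1$ equal groups. Let $f_0=\mathbf 1_{\mathcal E}/\sqrt N,f_1,\dots,f_m$ be an orthonormal basis of the vectors supported on $\mathcal E$ and constant on each group. Let $\Gamma$ be a real symmetric $m\times m$ matrix whose entries differ from those of the identity by at most $1/(2m)$. Its eigenvalues lie in $[1/2,3/2]$. Define

$$z_0=f_0,\qquad z_k=\sum_{l=1}^m(\Gamma^{1/2})_{lk}f_l\quad(1\le k\le m),\qquad z_{m+1}=0.$$

Let $\Delta_\Gamma^Tz_k=m^{-2}z_{k+1}$ for $0\le k\le m$, and let $\Delta_\Gamma^T$ vanish on the orthogonal complement of these vectors.

Then $\|\Delta_\Gamma\|\le2m^{-2}$. The matrix $\Delta_\Gamma$ is supported on $\mathcal E\times\mathcal E$, is constant on blocks, and has zero row sums. Its entries have modulus at most $2m^{-2}(m+1)/N$. For large $m$, the block densities $p+(\Delta_\Gamma)_{ij}/w$ therefore lie in $(0,1)$.

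Round the corresponding in-degrees to integers while keeping their sum equal to $K$, and draw the sources uniformly within each group. Draw all other connections as in the random ensemble. The resulting network lies in $\mathcal A_N$. By (D.1), $\|\Delta-\Delta_\Gamma\|\to0$ in probability as $N\to\infty$ at fixed $m$. By (2), the uniform closure of $\mathcal F$ thus contains

$$\frac{\|y\|^2}{n}+\frac{|1+(1+\gamma)\kappa U|^2}{1+\gamma}\sum_{k,l=1}^m m^{-2(k+l)}\,\Gamma_{kl}\,H^k\bar H^l.$$

The first term depends on neither $N$ nor $\Gamma$. The prefactor of the sum is bounded below beyond a fixed frequency $\omega_0$, because $U\to0$.

Let the $m(m+1)/2$ free entries of $\Gamma$ range over a grid of spacing $\sqrt\varepsilon$. By Lemma 1, the resulting functions are at least $m^{-Cm}\sqrt\varepsilon$ apart. For $m=\lfloor c\Lambda/\ln\Lambda\rfloor$ with $c$ small, this exceeds $2\varepsilon$. Hence

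$$\mathcal B(\varepsilon)\ge\frac{m(m+1)}2\log_2\frac1{m\sqrt\varepsilon}\ge c'\,\frac{\Lambda^3}{\ln^2\Lambda},$$

which completes the proof of Theorem 2. ∎
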